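# Equilibrium selection and arithmetic time scales in the inspection game with proportional fines

Claude

*Autonomous unpublished manuscript*

## Preface

Consider $N$ small players who choose among $d\ge3$ levels of illegal activity and imitate one another under the pressure of a best response principal. If fines are proportional to profits, the kinetic equations have a whole polytope of stable rest points. On it the mean profit equals a threshold $\theta$, assumed to lie between the extreme profits. Kolokoltsov and Malafeyev [1] proved that the chain of $N$ players is eventually confined to an $O(1/N)$-neighbourhood of this polytope. We ask what it does there, when all levels are initially in use in positive proportions.

(1) *Which rest point is selected?* For all but countably many $\theta$, exactly two levels survive, with probability tending to one. The limiting law of the surviving pair is the absorption law of an explicit diffusion. For $d=3$ we find it in closed form.

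(2) *How long does the selection take?* This depends on the dimension $r$ over $\mathbf Q$ of the span of the profit differences. For $r=1$ the time is of order $N^2$. For $r\ge2$ we assume a Diophantine condition, valid for almost all and for all algebraic profit vectors. The time is then of order $N^2\log N$, and we find its limit law. It contains the factor $\min(r-1,2)$, with $r$ recomputed whenever a level dies out. The statements in (2) hold in measure with respect to $\theta$. They are not claimed for each individual $\theta$.

## Basic notation

The simplex of probability vectors in $\mathbf R^d$ is $\Sigma_d$, with vertices $e_j$. A state of $N$ players is given by its occupation numbers $n$ or by $x=n/N$. Its support is the set of levels in use.

The profits are $0<w_1<\dots<w_d$, and $\bar w=w\cdot x$. For a pair $a=(i,j)$ with $i<j$, put
$$e_a=e_j-e_i,\qquad D_a=w_j-w_i,\qquad \rho_a(x)=x_ix_jD_a,$$
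and let $\partial_a$ be the derivative along $e_a$. Further,
$$\ell=\min_aD_a,\qquad W=\max_aD_a,\qquad Z=\sum_a\rho_a,\qquad \sigma^2=\sum_a\rho_aD_a .$$
Thus $\sigma^2(x)$ is the variance of the profit, and $Z/\sigma^2\le1/\ell$. Positive constants $c,C$ do not depend on $N$, which is always assumed large.

## 1. Introduction: the model and its two limits

We use the model of [1, Section 2.9]. A player at level $j$ receives $w_j(1-\lambda p(b))$. Here $\lambda>1$ is the fine coefficient and $p(b)$ is the probability of detection under the budget $b$. The function $p:(0,\infty)\to(0,1)$ is a smooth increasing bijection with $p''<0$ and $p'(0)=\infty$.

The principal maximises $-b+\mu(\lambda p(b)-1)\bar w$, so she chooses $b^*=(p')^{-1}(1/(\mu\lambda\bar w))$. Consequently
$$1-\lambda p(b^*)=G(\bar w/\theta),\qquad G(1)=0,\quad G'<0,$$
where $\theta$ is proportional to $1/\mu$ and the smooth function $G$ does not depend on $\mu$. Only these properties of $G$ will be used. The chain $X^N$ makes the transitions
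$$x\to x+(e_j-e_i)/N\quad\text{at rate}\quad Nx_ix_j\big[(w_j-w_i)G(\bar w/\theta)\big]^+. \tag{1}$$
Its kinetic equations are $\dot x_j=x_j(w_j-\bar w)G(\bar w/\theta)$. For $w_1<\theta<w_d$ their interior trajectories approach the polytope
$$H=\{x\in\Sigma_d:\ \bar w=\theta\}.$$

Call $\theta\in(w_1,w_d)$ *admissible* if it is not an affine combination of the $w_j$ with rational coefficients. This excludes countably many values. For admissible $\theta$, no state lies on $H$. The vertices of $H$ are then the points $z^{ij}\in H$ supported by two levels with $w_i<\theta<w_j$.

Throughout, the initial states $X^N(0)$ do not depend on $\theta$ and converge to a point $x^0$ with positive coordinates. We denote by $\tau_N$ the first time at which only two levels are in use.

All rates (1) vanish on $H$, and this makes the problem unusual. Heuristically, the chain needs about $N^2$ jumps to cross $H$. In a state $n$ it waits for a time of order $1/|Y(n)|$, where
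$$Y(n)=w\cdot n-N\theta .$$
During these jumps $Y$ takes roughly $N^{\kappa}$ different values, with $\kappa=\min(r-1,2)$. The divergent integral $\int dy/|y|$ is therefore cut off at $N^{-\kappa}$, which suggests the time $\kappa N^2\log N$.

Sections 2–4 remove the waiting times and answer question (1). Sections 5 and 6 control the visits to states with small $|Y|$. Section 7 contains the main result, Theorem 7.1. Earlier work is discussed in Section 8.

## 2. Preliminaries: the free chain and its projection

Let $\theta$ be admissible. The constants in this section are locally uniform in $\theta\notin\{w_1,\dots,w_d\}$.

The *free chain* $\xi$ has the generator
$$Lf(n)=\sum_a\rho_a(x)\big[f(n-e_a\operatorname{sgn}Y(n))-f(n)\big].$$
Its successive states are denoted $n^0,n^1,\dots$ (repeated forever if absorbing). The generator of (1) is $N|G|L$, so we can set
$$X^N\big(\mathcal A_N(t)N^2\log N\big)=\frac{\xi(N^2t)}N,\qquad \mathcal A_N(t)=\frac1{N^2\log N}\int_0^{N^2t}\frac{du}{N|G|}, \tag{2}$$
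with $G$ evaluated along $\xi$.

The *slab* $S=\{n:|Y(n)|<W\}$ is invariant. In $S$, a fraction at least $c$ of the players lies on each side of $\theta$. Hence the total jump rate $Z$ is bounded below there.

If $x$ has mass on both sides of $\theta$, let $\pi(x)$ be the unique point of $H$ whose coordinates are proportional to $x_je^{tw_j}$ for some real $t$. Elsewhere define $\pi$ arbitrarily. By the implicit function theorem, $\pi_k=x_k\psi_k$ with $\psi_k$ smooth near $H$ and in the interior of $\Sigma_d$, and $\psi_k=1$ on $H$.

The map $\pi$ is constant along the vector field $\sum_a\rho_ae_a=(x_j(w_j-\bar w))_j$. So the first order term in the Taylor expansion of $L(f\circ\pi)$ vanishes, whatever the sign of $Y$. For smooth $f$, uniformly on $S$,
$$N^2L(f\circ\pi)=(\Lambda f)\circ\pi+O(1/N),\qquad \Lambda f=\frac12\sum_a\rho_a\,\partial_a^2(f\circ\pi)\quad\text{on }H. \tag{3}$$

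**Lemma 2.1.** *The free chain makes at most $CN$ jumps outside $S$. With probability tending to one it enters $S$ by time $CN$, and until then $\pi(\xi/N)$ stays within $o(1)$ of $\pi(x^0)$.*

*Proof.* Outside $S$ every jump reduces $|Y|$ by at least $\ell$ without changing its sign. Fix a small $\epsilon$ and stop the chain if $|\pi-\pi(x^0)|>\epsilon$. Until then it stays in a compact part of the interior of $\Sigma_d$. There the jump rate is bounded below, and the increments of $\pi$ have size $O(1/N)$ and mean $O(N^{-2})$. By Doob's inequality, $CN$ of them move $\pi$ by $O(N^{-1/2})$ in probability. ∎

Let $B_\delta$ be the set of states with $0<x_k\le\delta$ for some $k$.

**Lemma 2.2.** *Let $\delta$ be small.*

*(i) The expected number of $m\le TN^2$ with $n^m\in B_\delta$ is at most $C_T\sqrt\delta N^2+CN$.*

*(ii) Let $\xi$ start in $S$ with $x_k\le\delta^2$. With probability at least $1-C\sqrt\delta$, level $k$ dies out by time $\sqrt\delta N^2$, and $x_k$ never exceeds $\delta$.*

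*Proof.* Let $n\in S$ with $n_k\ge1$, and let $h_a$ be the increment of $\pi_k$ under the jump along $a$. If $k\in a$, then $\rho_a=O(x_k)$. If $k\notin a$, then $\partial_a^2\pi_k=O(x_k)$. Hence $\sum_a\rho_ah_a=O(x_kN^{-2})$.

For small $x_k$, the pair formed by $k$ and the most frequent level has $\rho_a\ge cx_k$ and $|h_a|\ge1/(2N)$. Also $|h_a|\le C\pi_k$ for all $a$, so
$$\sqrt{\pi_k+h_a}-\sqrt{\pi_k}\le \tfrac12h_a\pi_k^{-1/2}-ch_a^2\pi_k^{-3/2}.$$
It follows that
$$N^2L\sqrt{\pi_k}\le C-c\,x_k^{-1/2}. \tag{4}$$
After enlarging $C$, this holds for all $x_k>0$. For $x_k=0$ the left side vanishes. Summing (4) along the jump chain and using Lemma 2.1 gives (i).

For $0<x_k\le\delta$, the right side of (4) is at most $-1$. So $\sqrt{\pi_k}+t/N^2$ is a supermartingale until $x_k$ leaves $(0,\delta]$. It starts below $C\delta$, and Markov's inequality gives (ii). ∎

## 3. Selection of rest points

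Put $\Xi^N(t)=\pi(\xi(N^2t)/N)$. Let $N^2\zeta^N_k\in[0,\infty]$ be the time at which $\xi$ loses level $k$, and $N^2\zeta^N$ the first time at which it has two levels.

**Theorem 3.1.** *Let $w$ be arbitrary and $\theta$ admissible.*

*(i) The martingale problem for $\Lambda$ on $H$, started at $\pi(x^0)$, has a unique continuous solution $\Xi$. It is absorbed at a vertex at an almost surely finite time $\zeta>0$.*

*(ii) The process $\Xi^N$ converges in law to $\Xi$. Jointly with this, $\zeta^N$ converges to $\zeta$, and each $\zeta^N_k$ converges to the time $\zeta_k$ at which $\Xi_k$ vanishes.*

*(iii) The probability that $X^N$ ends with exactly the levels $i,j$ tends to $P(\Xi(\zeta)=z^{ij})$. For continuous $f$,*
$$\lim_{N\to\infty}\lim_{t\to\infty}Ef(X^N(t))=Ef(\Xi(\zeta)),\qquad \lim_{t\to\infty}\lim_{N\to\infty}Ef(X^N(t))=f(\pi(x^0)).$$

*Proof.* By (3) and Lemma 2.1, the processes $\Xi^N$ are tight, and their limit points are continuous solutions of the martingale problem [2, Chapters 3 and 4].

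Since $|\Lambda x_k|\le Cx_k$, a coordinate of a solution stays at zero once it gets there. Inside each face of $H$ of positive dimension, $\Lambda$ is smooth and elliptic. Indeed, the vectors $e_a$ with $\rho_a>0$ span the corresponding face of $\Sigma_d$, and the differential of $\pi$ projects onto the face of $H$. The law of a solution is therefore determined until it leaves an open face. Uniqueness follows by induction on the dimension.

By ellipticity, $\Xi$ leaves every compact subset of such a face. The proof of Lemma 2.2(ii) also applies to $\Xi$, with $\Lambda$ in place of $N^2L$. Letting $\delta\to0$ shows that some coordinate vanishes in finite time. This proves (i) and the convergence of $\Xi^N$.

Realise this convergence almost surely, locally uniformly in $t$. Then $\liminf\zeta_k^N\ge\zeta_k$. If $\zeta_k<\infty$, then for large $N$ the chain reaches $x_k\le\delta^2$ by time $N^2\zeta_k$. Apply Lemma 2.2(ii) at the first such moment and let $\delta\to0$. This gives $\zeta^N_k\to\zeta_k$ in probability, and (ii) follows.

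A state of $S$ supported by $i,j$ lies within $O(1/N)$ of $z^{ij}$, and neither level can be lost. This gives (iii), except for the last limit. That limit follows from the law of large numbers [1, Section 2.4], since the kinetic equations preserve $\pi$. ∎

## 4. Selection for three-state models

Let $d=3$ and put
$$v_j=w_j-\theta,\qquad A=-v_1v_3,\qquad B=\tfrac12v_2(v_1+v_3),\qquad \alpha=\frac{(v_1+v_3)^2}{2A}.$$
The variance $y=\sigma^2(x)$ is an affine coordinate on the segment $H$:
$$x_1=\frac{y+v_2v_3}{D_{12}W},\qquad x_2=\frac{A-y}{D_{12}D_{23}},\qquad x_3=\frac{y+v_1v_2}{D_{23}W}. \tag{5}$$
It ranges from $y_-=\max(-v_1v_2,-v_2v_3)$ to $A$. Let $y_0=\sigma^2(\pi(x^0))$.

**Theorem 4.1.** *For admissible $\theta$, the probability that the middle level dies out tends to*
$$\frac{\int_{y_-}^{y_0}y\,e^{y/A}(y+B)^\alpha\,dy}{\int_{y_-}^{A}y\,e^{y/A}(y+B)^\alpha\,dy}.$$
*This is strictly less than $(y_0-y_-)/(A-y_-)$, the value for a motion without drift.*

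*Proof.* The function $I=W\log x_2-D_{23}\log x_1-D_{12}\log x_3$ satisfies $I\circ\pi=I$. Using (5), we find on $H$
$$\sum_a\rho_a(\partial_aI)^2=\frac{2A(y+B)}{Wx_1x_2x_3},\qquad \sum_a\rho_a\partial_a^2I=\frac{D_{12}v_3}{x_3}-\frac{D_{23}v_1}{x_1}-\frac{2(y+B)}{x_2},$$
$$\frac{dI}{dy}=-\frac{y}{D_{12}D_{23}Wx_1x_2x_3}.$$
After expansion in partial fractions, the equation $\Lambda\phi(I)=0$ becomes
$$\frac d{dy}\log\phi'(I)=\frac1A+\frac{\alpha}{y+B}+\frac d{dy}\log(x_1x_2x_3).$$
So the scale density in the coordinate $y$ is proportional to $ye^{y/A}(y+B)^\alpha$. The formula follows from Theorem 3.1 by optional stopping. The inequality holds because this density is strictly increasing. ∎

Thus the fluctuations favour the middle level, although all levels earn the same on $H$.

## 5. Small rates: averaging over the threshold

For a set $F$ of at least two levels, let $r_F$ be the dimension over $\mathbf Q$ of the span of the differences $w_i-w_j$ with $i,j\in F$. Put
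$$\kappa_F=\min(r_F-1,2).$$
Fix a compact interval $\Theta\subset(w_1,w_d)$ containing no $w_j$. Let $\mathbf P$ be the joint law of a uniformly distributed $\theta\in\Theta$ and of the chain with this threshold.

If the path did not depend on $\theta$, small values of $Y$ could be estimated by integrating over $\theta$. The path does depend on $\theta$, but a small change of $N\theta$ changes its law by a likelihood ratio that is bounded in $L^2$.

**Lemma 5.1.** *Let $K\le TN^2$.*

*(i) Let $\mathcal B$ be a set of states independent of $\theta$, and let $V\ge0$ vanish outside $(-\ell/4,\ell/4)$. For all $M,R>0$,*
$$\mathbf P\Big(\sum_{m\le K}\mathbf 1_{\mathcal B}(n^m)\le M,\ \ \sum_{m\le K}\mathbf 1_{\mathcal B}(n^m)V(Y(n^m))>R\Big)\le C_T\Big(\frac MR\int V\Big)^{1/2}.$$

*(ii) For $\epsilon<\ell/4$, the $\mathbf P$-probability that some $n^m$ with $m\le K$ has support $F$ and $|Y(n^m)|<\epsilon$ is at most $C_T(\epsilon N^{\kappa_F})^{1/2}$.*

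*Proof.* Divide $N\Theta$ into intervals of length between $\ell/4$ and $\ell/2$. Condition on $\gamma=N\theta$ lying in one of them, $J'$. Let $J$ be the concentric open interval of length $\ell$.

From a state with $w\cdot n\notin J$, the law of the next state does not depend on $\gamma$. From a state with $w\cdot n\in J$, the first jump takes $w\cdot n$ out of $J$, and the second goes in the opposite direction. Merge these two jumps into one step $n\to n+e_a-e_b$, and call the resulting chain the *skeleton*. All visits with $|Y|<\ell/4$ belong to the skeleton. The skeleton also determines their indices $m$, without reference to $\gamma$.

Put $P_a=\rho_a/Z$. According as $w\cdot n<\gamma$ or $w\cdot n>\gamma$, the merged step has the law
$$\Pi^+(a,b)=P_a(n)P_b(n+e_a)\qquad\text{or}\qquad \Pi^-(a,b)=P_b(n)P_a(n-e_b).$$
We claim that, even near the boundary of the simplex,
$$\sqrt{\Pi^\pm(a,b)}=\sqrt{P_a(n)P_b(n)}+O(1/N). \tag{6}$$
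Indeed, $Z$ is bounded below and changes by $O(1/N)$. The numerator is a constant times a product of four occupation numbers, divided by $N^4$. A factor $n_k$ changes only if $k$ belongs to both $a$ and $b$. In that case it is accompanied by a second factor $n_k$, and $\sqrt{n_k(n_k\pm1)}=n_k+O(1)$. This proves (6).

Let $\mathbf Q$ be the law of the skeleton whose merged steps follow $\bar\Pi=(\Pi^++\Pi^-)/2$. It does not depend on $\gamma$. By (6),
$$\sum_{a,b}\frac{(\Pi^\pm)^2}{\bar\Pi}\le1+\sum_{a,b}\big(\sqrt{\Pi^+}-\sqrt{\Pi^-}\big)^2\le1+\frac C{N^2}.$$
So the density of the true law of $K$ skeleton steps with respect to $\mathbf Q$ has second moment at most $e^{CT}$. By the Cauchy–Schwarz inequality, it is enough to prove both bounds, without the square roots, when the skeleton has law $\mathbf Q$ and $\gamma$ is uniform on $J'$ and independent of it.

Fix the skeleton. Then (i) is Markov's inequality in $\gamma$. For (ii), note that on states with support $F$ the function $w\cdot n$ takes at most $CN^{r_F-1}$ values in $J$. At most $K+1$ of them are visited. Each visited value excludes an interval of $\gamma$ of length $2\epsilon$. ∎

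## 6. Small rates: local equilibrium

To find the exact constant we need the following assumption.

**(D)** For every $F$ and $\eta>0$ there is $c>0$ such that
$$|w\cdot k|\ge c|k|^{-(r_F-1)-\eta}$$
for all $k\in\mathbf Z^F$ with $\sum k_j=0$ and $w\cdot k\ne0$.

By the Borel–Cantelli lemma, (D) holds for almost every $w$. It holds for every algebraic $w$ by Schmidt's theorem [3]. That theorem states that if $1,\alpha_1,\dots,\alpha_q$ are real algebraic numbers, linearly independent over $\mathbf Q$, then $|z_0+\sum z_i\alpha_i|\ge c_\eta|z|^{-q-\eta}$ for all nonzero integer vectors $z$.

Let $W_F$ be the largest difference of profits within $F$. Let $S_F$ be the set of states with support $F$ and $|Y|<W_F$.

**Proposition 6.1.** *Assume (D). Let $\theta$ be admissible, let $F$ contain levels on both sides of $\theta$, and let $0<s<\kappa_F$ and $\delta>0$. Let $\beta$ be the first time at which $x_k\le\delta$ for some $k\in F$. Put*
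$$V(n)=\frac{\mathbf 1\{|Y|\ge N^{-s}\}}{|Y|\log N}-s\frac{Z(x)}{\sigma^2(x)}.$$
*Then, uniformly over initial states in $S_F$,*
$$\sup_{t\le TN^2}\ \frac1{N^2}\Big|\int_0^{t\wedge\beta}V(\xi(u))\,du\Big|\to0\quad\text{in probability}.$$

*Proof.* Discard the levels outside $F$, so that $W=W_F$. Let $S^\delta$ be the part of the slab where all $x_k>\delta$. All states considered below lie within $o(N)$ of $S^\delta$. On them the rates $\rho_a$ and the weight
$$\nu(n)=\sum_a\rho_a(x)\mathbf 1\{|Y(n)|<D_a\}$$
are bounded above and below. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$, and let $f$ vanish outside $S^\delta$. For a possible jump $e$ in the slab, let $\nabla_ef$ be the increment of $f$. Put $\mathcal D(f)=\sum_e(\nabla_ef)^2$.

*Step 1: the weight $\nu$ is almost invariant.* We show that
$$\langle Lf,f\rangle\le-c\,\mathcal D(f)+CN^{-2}\|f\|^2. \tag{7}$$
Give the jump $e$ from $n$ along the pair $b$ the weight $\mathcal J(e)=\nu(n)\rho_b(x)$. Then
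$$2\langle Lf,f\rangle=-\sum_e\mathcal J(e)(\nabla_ef)^2+\sum_e\mathcal J(e)\nabla_e(f^2). \tag{8}$$

For an unordered couple $\{a,b\}$ of pairs, with $a=b$ allowed, let $E_{ab}$ consist of the $a$-jumps from states with $|Y|<D_b$ and the $b$-jumps from states with $|Y|<D_a$. Then $\mathcal J(e)$ is the sum of $\rho_a\rho_b$, evaluated at the origin of $e$, over all $E_{ab}$ containing $e$.

Each $E_{ab}$ splits into directed cycles of bounded length. To see this, let $D_a\ge D_b$. The $b$-jumps from $|Y|<D_b$ form cycles of length two, and for $a=b$ nothing else is left. For $a\neq b$, take any $n$ with $0<Y(n)<D_b$. Let $m\ge0$ be the largest integer with $Y(n)+mD_b<D_a$, and form the cycle
$$n\to n-e_a\to\dots\to n-e_a+me_b\to n+me_b\to\dots\to n,$$
in which each dotted stretch consists of $m$ jumps along $b$. As $n$ varies and $0\le i\le m$, the points $n+ie_b$ run once through the states with $0<Y<D_a$. The points $n-e_a+ie_b$ run once through those with $-D_a<Y<0$. So every remaining jump of $E_{ab}$ is used exactly once.

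Along a cycle the increments of $f^2$ sum to zero, while $\rho_a\rho_b$ varies by $O(1/N)$. Hence the last sum in (8) is at most
$$\frac CN\sum_e|\nabla_e(f^2)|\le\frac CN\mathcal D(f)^{1/2}\|f\|,$$
which gives (7).

*Step 2: counting states.* Put $q=r_F-1$. Choose a basis $u_0,u_1,\dots$ of the lattice $\{k\in\mathbf Z^F:\sum k_j=0\}$ with two properties. First, the numbers $\omega_i=w\cdot u_i$, $0\le i\le q$, form a basis of the group generated by the profit differences. Second, $w\cdot u_i=0$ for $i>q$. We may take $\omega_0>0$ with $W/\omega_0$ an integer.

Write the states as $n^0+\sum z_iu_i$. A *column* is a set of slab states that differ only in $z_0$. It contains between $1$ and $C$ states.

Choose $s<s'<s''<\kappa_F$ and put $M=\lceil N^{s''/q}\rceil=o(N)$. Cover $S^\delta$ by disjoint *cells* $Q$. A cell consists of the columns for which $(z_1,\dots,z_q)$ lies in a cube of side $M$ and the $z_i$ with $i>q$ are fixed. We claim that
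$$\#\{n\in Q:Y(n)\in I\}=(1+o(1))\,M^q|I|/\omega_0 \tag{9}$$
uniformly over cells and over intervals $I\subset(-W,W)$ with $|I|\ge N^{-s}/\log N$.

Put $\epsilon=N^{-s'}$ and consider the lattice of vectors
$$\Big(\epsilon^{-1}\sum_{i=0}^qz_i\omega_i,\ \epsilon^{1/q}z_1,\dots,\epsilon^{1/q}z_q\Big)\in\mathbf R^{q+1}.$$
Its covolume is $\omega_0$. A nonzero vector of length at most $1$ has $|z|\le C\epsilon^{-1/q}$. By (D), its first coordinate is then at least $c\epsilon^{\eta/q}$ in absolute value, for every $\eta>0$. So the first successive minimum is at least $N^{-o(1)}$.

By Minkowski's second theorem, the last minimum is at most $N^{o(1)}$. So is the diameter of a suitable fundamental domain. The left side of (9) counts the lattice points in a box of volume $M^q|I|$, all of whose sides exceed a fixed positive power of $N$. This proves (9).

Apply (9) to intervals whose endpoints have ratio $1+1/\log N$. Since $x$ varies by $o(1)$ in a cell,
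$$\sum_Q\nu\,\frac{\mathbf 1\{|Y|\ge N^{-s}\}}{|Y|\log N}=(2sZ+o(1))\frac{M^q}{\omega_0},\qquad \sum_Q\nu=(2\sigma^2+o(1))\frac{M^q}{\omega_0}.$$
Therefore
$$\sum_Q\nu V=o(|Q|),\qquad \sum_Q\nu|V|\le C|Q|. \tag{10}$$

*Step 3: oscillation in a cell.* Let $\mathcal D_Q(f)$ be the sum of $(f(n)-f(n'))^2$ over $n,n'\in Q$ lying in equal or adjacent columns.

Such states are joined by a path of bounded length in the slab. Indeed, write $n'-n$ as a bounded sum of vectors $\pm e_a$. At each stage use, if possible, a term whose effect on $Y$ has the sign opposite to $Y$. When this is impossible, the remaining terms move $Y$ monotonically to its final value. Every edge of this path is a possible jump in at least one direction. Hence $\sum_Q\mathcal D_Q(f)\le C\mathcal D(f)$.

The effective resistance between two points of the grid $\{1,\dots,M\}^q$ is at most $CM$ for $q=1$, $C\log M$ for $q=2$, and $C$ for $q\ge3$; see [4]. So the oscillation $o_Q$ of $f$ on $Q$ satisfies
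$$|Q|\,o_Q^2\le CM^{\max(q,2)}\log M\;\mathcal D_Q(f)\le N^{2-2\eta}\mathcal D_Q(f)$$
for some $\eta>0$. The last inequality holds because $s''\max(q,2)/q=2s''/\kappa_F<2$.

Let $f_Q=\min_Q|f|$. On $Q$ we have $|f^2-f_Q^2|\le N^{-\eta}f_Q^2+2N^\eta o_Q^2$. Using (10) and summing over the cells, we get
$$|\langle Vf,f\rangle|\le o(1)\|f\|^2+CN^{2-\eta}\mathcal D(f). \tag{11}$$

*Step 4: the Feynman–Kac formula.* Let $\Psi=\pm N^{-2}(\log N)^2V$. By (7) and (11),
$$\langle(L+\Psi)f,f\rangle\le o(N^{-2}\log^2N)\|f\|^2.$$
So the semigroup of $L+\Psi$, killed outside $S^\delta$, has norm at most $e^{o(\log^2N)}$ for $t\le TN^2$. Since $S^\delta$ has at most $N^d$ points, for every initial state
$$E\Big[\exp\int_0^t\Psi(\xi(u))\,du;\ t<\beta\Big]\le e^{o(\log^2N)}.$$

The killing rate is bounded. Decomposing according to the value of $\beta$ therefore gives the same bound for $E\exp\int_0^{t\wedge\beta}\Psi\,du$, up to the harmless factor $1+CTN^2$. Thus for each $t$ and each $\epsilon>0$,
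$$P\Big(N^{-2}\Big|\int_0^{t\wedge\beta}V\,du\Big|>\epsilon\Big)\le e^{-\epsilon\log^2N/2}.$$
As $|V|\le N^2$, a union bound over a grid of times with mesh $1/N$ completes the proof. ∎

## 7. The time scale of selection

We say that a convergence in law holds *in measure* if the Prokhorov distance between the laws, as a function of $\theta\in(w_1,w_d)$, tends to zero in Lebesgue measure. Write $\kappa(x)=\kappa_F$ when $x$ has support $F$, and put
$$\mathcal A(t)=\frac{\theta}{|G'(1)|}\int_0^t\kappa(\Xi(u))\,\frac{Z(\Xi(u))}{\sigma^2(\Xi(u))}\,du .$$
Recall that $r=r_{\{1,\dots,d\}}$.

**Theorem 7.1.** *Assume (D).*

*(i) In measure,*
$$\frac{\tau_N}{N^2\log N}\ \Longrightarrow\ \mathcal A(\zeta).$$
*The limit is almost surely finite, and it is almost surely positive if $r\ge2$.*

*(ii) Suppose that $r_F=2$ for every set $F$ of three levels. Then the process $\pi(X^N(tN^2\log N))$ converges in law, in measure, to a diffusion on $H$ absorbed at the vertices. Inside the face with support $F$, its generator is*
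$$\frac1{\min(r_F-1,2)}\cdot\frac{|G'(1)|\,\sigma^2(x)}{\theta\,Z(x)}\,\Lambda .$$

*(iii) If $r=1$, then $\tau_N/N^2$ and $N^2/\tau_N$ are bounded in $\mathbf P$-probability as $N\to\infty$.*

*Proof.* Fix $\Theta$ and $T$. We first show that, in $\mathbf P$-probability,
$$\sup_{t\le TN^2}\frac1{N^2}\Big|\int_0^t\Big(\frac1{|Y|\log N}-\kappa\frac Z{\sigma^2}\Big)(\xi(u))\,du\Big|\to0. \tag{12}$$

Take small $\eta,\delta>0$. Call a set of states *negligible* if its contribution to
$$(N^2\log N)^{-1}\int_0^{TN^2}|Y|^{-1}du$$
tends to zero in probability as first $N\to\infty$ and then $\eta,\delta\to0$. The states with $|Y|\ge\ell/4$ are clearly negligible.

With probability tending to one, there are at most $K=2WTN^2$ jumps by time $TN^2$. Given $\theta$ and the jump chain, the holding times in $S$ have bounded means. So for states with $|Y|<\ell/4$ it is enough to estimate $\sum_{m\le K}|Y(n^m)|^{-1}$. Writing $F$ for the support of a state, the following three sets of such states are negligible.

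(a) *The states with $|Y|<N^{-\kappa_F-\eta}$.* By Lemma 5.1(ii), they are visited with probability $O(N^{-\eta/2})$.

(b) *The states with $N^{-\kappa_F-\eta}\le|Y|<N^{-\kappa_F+\eta}$.* The integral of $1/|y|$ over this range is at most $4\eta\log N$. By Lemma 5.1(i), their sum exceeds $\sqrt\eta N^2\log N$ with probability $O(\eta^{1/4})$.

(c) *The states of $B_\delta$.* By (a), we may assume $|Y|\ge N^{-3}$. By Lemma 2.2(i), there are at most $\delta^{1/4}N^2$ visits to $B_\delta$, except with probability $O(\delta^{1/4})$. By Lemma 5.1(i), their sum exceeds $\delta^{1/8}N^2\log N$ with probability $O(\delta^{1/16})$.

The times at which the chain has a given support $F$ form an interval. If $\kappa_F=0$, this interval is covered by (a) and (b). Let $\kappa_F\ge1$, and divide the interval into three periods.

* The first lasts until the chain enters $S_F$. Its length is $O(N)$ in probability, and $|Y|\ge\ell$ throughout.
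* The second lasts until $x_k\le\delta^2$ for some $k\in F$. Apply Proposition 6.1 with $s=\kappa_F-\eta$, using the strong Markov property and dominated convergence in $\theta$. Together with (a) and (b), it bounds the contribution to (12) by $CT\eta$ plus negligible terms.
* By Lemma 2.2(ii), except with probability $O(\sqrt\delta)$, the remaining period lasts at most $\sqrt\delta N^2$ and is spent in $B_\delta$. It is covered by (c).

Since $\kappa Z/\sigma^2$ is bounded, this proves (12).

Every subsequence of $N$ now has a further subsequence along which, for almost every $\theta$ and all $T$, (12) holds in probability for the chain with threshold $\theta$. Fix such an admissible $\theta$.

On $S$ we have $N|G|=(1+o(1))|G'(1)||Y|/\theta$. Outside $S$ we have $N|G|\ge c$. By Theorem 3.1(ii), the position and the support of the free chain converge at all but finitely many times. Hence (12) gives
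$$(\Xi^N,\zeta^N,\mathcal A_N)\Longrightarrow(\Xi,\zeta,\mathcal A).$$
By (2), $\tau_N/(N^2\log N)=\mathcal A_N(\zeta^N)$. This proves (i).

Under the assumption of (ii), $\mathcal A$ is strictly increasing on $[0,\zeta]$. So $\mathcal A_N^{-1}\wedge\zeta^N$ converges to $\mathcal A^{-1}\wedge\zeta$, locally uniformly. Since $\Xi^N$ is constant after $\zeta^N$, formula (2) identifies the limit as $\Xi(\mathcal A^{-1}(t)\wedge\zeta)$. This process has the stated generator.

For (iii), the lower bound follows from $N|G|\le C$ on $S$ and $\zeta>0$. For the upper bound, note that every $\kappa_F$ vanishes. By Lemma 5.1(ii), $|Y|\ge\epsilon$ during the first $K$ jumps, except with probability $C_T\sqrt\epsilon$. On this event $\tau_N\le CN^2\zeta^N/\epsilon$, provided the selection is complete after $K$ jumps. The latter has probability close to one for large $T$. ∎

**Remark 1.** For almost every $w$ we have $r_F=|F|-1$ for all $F$. The arithmetic factor in the speed then equals $1/2$ while at least four levels are in use, and it doubles when only three remain. The profit vectors $(1,2,3,4)$, $(1,2,3,3+\sqrt2)$ and $(1,\sqrt2,\sqrt3,2)$ have initial exponents $\kappa=0$, $1$ and $2$ respectively.

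**Remark 2.** Assumption (D) cannot simply be dropped. Suppose that for infinitely many $m$, all $w_j$ lie at distance less than $4^{-m}$ from $\mathbf Z/m$. Such vectors form a dense $G_\delta$ set, which contains vectors with $r=d-1$. For $N=2^m$, every value $w\cdot n$ lies within $1/N$ of $\mathbf Z/m$. So, for each $\eta>0$, with $\mathbf P$-probability tending to one no state has $|Y|<N^{-\eta}$. The estimate in (b) then gives $\tau_N/(N^2\log N)\to0$ along this subsequence.

## 8. Notes and complements

1. *Pressure and resistance games.* The framework is due to Kolokoltsov [5]. Rest points for other fine structures were studied by Katsikas, Kolokoltsov and Yang [6]. The closest earlier result is the confinement theorem of [1, Section 2.11]. Whether the limits in $t$ and $N$ commute is asked in [1, Section 2.3], and Theorem 3.1 gives a negative answer for this model. Galla [7] observed that strict imitation can stop at an isolated interior rest point, because all rates vanish there.

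2. *Motion along manifolds of equilibria.* Projecting along the fast flow, as in (3), is the method of Katzenberger [8]. Selection induced by noise on such manifolds is well known in population biology; for games see Nunn, Ortgiese and Rogers [9]. In those settings the noise persists on the manifold. Here it vanishes there, which is why the position of the lattice relative to $H$ matters.

3. *Traps and singular sums.* Slow motion caused by long holding times is the subject of trap models; see Ben Arous and Černý [10] for independent traps. Junier and Kurchan [11] discussed traps produced by Diophantine approximation. For deterministic rotations of Roth type, Auer and Schindler [12] proved an $N\log N$ law for trimmed sums of $1/x$. It is the analogue of the case $r=2$. The saturation of the exponent at $2$ comes from the diffusive motion.

4. *Methods.* With $x$ frozen, $|Y|$ is a reflected random walk, and $\nu$ is its classical invariant density [13, Section VI.11]. Bounded cycle decompositions were used for nonreversible walks by Mathieu [14]. Step 4 of Proposition 6.1 is the standard replacement argument of hydrodynamic limits [15].
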